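# A short proof of the entrywise error bound for Gaussian graphical model estimation with measurement error

Claude

*Autonomous unpublished manuscript*

## Public summary

- Wang's entrywise error bound for the COCOISEE estimator follows, under a subset of its hypotheses, from one elementary regression lemma and one matrix identity.
- The constant in the bound contains a norm $\phi$ of inverse covariance submatrices, which the original statement leaves implicit. An example shows that this factor cannot be dropped.
- If all regression inputs come from one surrogate covariance matrix, a smaller penalty removes both $\phi$ and the irrepresentable condition.

**Abstract:** The COCOISEE estimator of Wang (2023) recovers a sparse $p\times p$ precision matrix from $n$ observations with measurement error. The main theorem of that paper states that its entrywise error is $O(\lambda)$, where $\lambda$ is the Lasso penalty. We give a short proof that imports no result about the Lasso. We assume accurate surrogate covariances, a bounded spectrum, blocks of bounded size, an irrepresentable condition with margin $\gamma$, and $\gamma^{-1}K\sqrt{\log\max(p,n)/n}\lesssim\lambda=o(1/K)$, where $K$ bounds the degrees of the graph. The bound is $C\phi\lambda$, where $\phi$ bounds the $l_\infty$ operator norms of the inverse covariance matrices on the regression supports. The original proof inherits the same factor from a cited result, and we show by example that it is necessary.

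**Keywords:** Gaussian graphical model; measurement error; Lasso; entrywise error bound

**2020 Mathematics Subject Classification:** 62J07, 62H12

## 1 Introduction

The zeros of a Gaussian precision matrix record which pairs of variables are conditionally independent. An estimator that is accurate in every entry can be thresholded to recover these zeros, so entrywise bounds are central to graph estimation.

One family of estimators penalizes the likelihood [1, 2], and another works one column at a time [3, 4]. The ISEE method of Fan and Lv [5] belongs to the second family. It regresses small blocks of variables on the remaining ones and rescales the covariance matrix of the residuals.

When the data are corrupted, Ref. [6] replaces the Gram matrix by an unbiased surrogate. The CoCoLasso of Datta and Zou [7] restores convexity by projecting this surrogate onto the positive semidefinite cone. Wang [8] combined the projection with ISEE to obtain COCOISEE, and stated the entrywise bound $O(\lambda)$ as Theorem 1 of that paper. To our knowledge, the proof given there is the only earlier one. It follows Ref. [5], starts from five regression bounds, four of them quoted, and treats diagonal and off-diagonal blocks separately in 44 numbered displays. The quoted $l_\infty$ bound itself requires a perturbation analysis of the inverse of the projected matrix [7].

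In this work, we shorten the argument by comparing everything with the population covariance matrix before expanding. The regressions then need no restricted eigenvalue condition and no inverse of a projected matrix. Residuals never appear, and one identity with four terms handles all blocks together. The only probability used is an entrywise tail bound and a union bound.

The original statement needs one qualification. Its $l_\infty$ regression bound is attributed to Ref. [7], where the constant (Theorem 2(b)) contains the quantity called $\phi$ below and is then assumed to be bounded. We prove the theorem with $\phi$ displayed, which gives $O(\lambda)$ under that same convention. Read with a constant that is independent of both $\phi$ and $K$, the original statement is false (Proposition 1). The bound for clean data in Ref. [5] has an analogous factor.

The individual devices are known. Lemma A.1(b) and (c) adapt the arguments for the noiseless Lasso of van de Geer and Bühlmann [9, Lemmas 2.1, 6.1 and 6.2]. Using a crude $l_1$ bound to pass to the population matrix is borrowed from the analysis of CLIME [4]. Expansions of residual covariances in the coefficient errors occur in Refs. [5, 10], and related matrix identities in Ref. [11]. Our contribution is to arrange these devices into a short, complete proof and to identify the constant.

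Section 2 describes the model and the estimator, Section 3 states the results, Section 4 gives the example, and Section 5 concludes. The proofs are in the Appendix.

**Notation.** For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_\infty$ the largest absolute row sum, and $\|\cdot\|$ the spectral norm. For a vector, $\|\cdot\|_r$ is the $l_r$ norm. Subscripts select rows and columns, and $-S$ is the complement of $S$. Limits are taken as $n\to\infty$, and $p$ and $K$ may depend on $n$. We put $q=\max(p,n)$.

## 2 Gaussian graphical model under measurement errors

### 2.1 Model setting

The rows of $X\in\mathbb R^{n\times p}$ are independent $N(0,\Sigma)$ vectors. Write $\Omega=(\omega_{ij})=\Sigma^{-1}$ and $\Sigma_n=X^{\mathrm T}X/n$. We observe only $Z=X+A$ or $Z=X\odot U$, where the errors have known first and second moments. The surrogate for $\Sigma$ is, respectively,

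$$\hat\Sigma=Z^{\mathrm T}Z/n-\Sigma^A\qquad\text{or}\qquad\hat\Sigma=(Z^{\mathrm T}Z/n)\oslash\big(\Sigma^U+\mu^U(\mu^U)^{\mathrm T}\big).$$

Here $\odot$ and $\oslash$ act entrywise, $\Sigma^A$ and $\Sigma^U$ are the covariance matrices of a row of errors, and $\mu^U$ is the mean of a row of $U$.

Partition $\{1,\dots,p\}$ into blocks of size at most $s$, where $s$ is a constant, as in the proof in Ref. [8]. For a node $i$ in a block $S$, let $\theta_i=\Sigma_{-S,-S}^{-1}\Sigma_{-S,i}$. Since $\Sigma\Omega=I$, this is the column of $-\Omega_{-S,S}\Omega_{S,S}^{-1}$ indexed by $i$. Extend each $\theta_i$ by zeros on $S$, and let $\Theta$ be the $p\times p$ matrix with these columns.

Let $D$ be the block-diagonal part of $\Omega$. Then

$$B:=I-\Theta=\Omega D^{-1},\qquad \Sigma B=D^{-1},\qquad G:=B^{\mathrm T}\Sigma B=D^{-1}\Omega D^{-1}.\tag{1}$$

In particular $G_{S,S}=\Omega_{S,S}^{-1}$. Hence, for any blocks $S$ and $S'$, equal or not,

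$$\Omega_{S,S'}=G_{S,S}^{-1}\,G_{S,S'}\,G_{S',S'}^{-1}.\tag{2}$$

### 2.2 The COCOISEE estimator

Let $Q_S$ be a nearest positive semidefinite matrix to $\hat\Sigma_{-S,-S}$ in the norm $\|\cdot\|_{\max}$. Alternatively, project $\hat\Sigma$ first and take the corresponding submatrix. Both versions appear in Ref. [8]. In either case, since $\Sigma$ is positive semidefinite, the triangle inequality gives

$$\|Q_S-\Sigma_{-S,-S}\|_{\max}\le2\|\hat\Sigma-\Sigma\|_{\max}.\tag{3}$$

Given a surrogate $\rho_i$ for $\Sigma_{-S,i}$ and a penalty $\lambda_i>0$, choose

$$\hat\theta_i\in\operatorname*{argmin}_{t}\Big\{\tfrac12t^{\mathrm T}Q_St-\rho_i^{\mathrm T}t+\lambda_i\|t\|_1\Big\}.\tag{4}$$

Ref. [8] takes $\rho_i=Z_{-S}^{\mathrm T}Z_i/n$, divided entrywise by $\mu^U_{-S}$ in the multiplicative case. We allow any $\rho_i$ that satisfies Condition 1 below.

Form $\hat\Theta$ from the $\hat\theta_i$ as before, and set

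$$\hat B=I-\hat\Theta,\qquad\hat G=\hat B^{\mathrm T}\hat\Sigma\hat B,\qquad\hat\Omega_{S,S'}=\hat G_{S,S}^{-1}\,\hat G_{S,S'}\,\hat G_{S',S'}^{-1}.\tag{5}$$

Multiplying out $\hat G_{S,S'}$ shows that $\hat\Omega$ is the initial COCOISEE estimator of Ref. [8, Eqs. (12)–(14)]. The doubled cross term in Eq. (12) there is read as a matrix plus its transpose, as the first equality in that equation requires. The thresholded estimator $\hat\Omega_\tau$ keeps the entries of absolute value at least $\tau$ and sets the others to zero.

## 3 Theoretical properties

### 3.1 Technical conditions

Ref. [8] uses one symbol for $\Sigma$ and $\Sigma_n$. To cover both readings, in each condition below $\Gamma$ may be either of these matrices.

**Condition 1.** (Closeness) There are constants $c_1,c_2,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,

$$\Pr(|\hat\Sigma_{jk}-\Gamma_{jk}|\ge\varepsilon)\le c_1e^{-c_2n\varepsilon^2},\qquad\Pr(|(\rho_i)_j-\Gamma_{ji}|\ge\varepsilon)\le c_1e^{-c_2n\varepsilon^2/K^2}.$$

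The first inequality holds for all $j,k$, and the second for all $i$ and all $j$ outside the block of $i$.

**Condition 2.** (Sparsity and spectrum) Each row of $\Omega$ has at most $K\ge1$ nonzero off-diagonal entries. The eigenvalues of $\Omega$ lie in $[M^{-1},M]$ for a constant $M\ge1$.

**Condition 3.** (Irrepresentability) For $i\in S$, let $\kappa$ be the support of $\theta_i$ and $J$ its complement in $-S$. With probability tending to one, for every $i$ the matrix $\Gamma_{\kappa,\kappa}$ is invertible and

$$\|\Gamma_{J,\kappa}\Gamma_{\kappa,\kappa}^{-1}\|_\infty\le1-\gamma,\qquad\|\Gamma_{\kappa,\kappa}^{-1}\|_\infty\le\phi.$$

The numbers $\gamma\in(0,1]$ and $\phi\ge1$ may depend on $n$. Empty matrices have norm zero.

These are Conditions 1, 6 and 3 of Ref. [8], in that order. The parameter $\zeta$ of that paper is absorbed in $c_2$. Its closeness condition concerns entries outside a block, which covers all entries once there are three blocks. The number $\gamma$ names the margin in its strict inequality, and $\phi$ names a bound that is not required to stay finite as $n\to\infty$. Conditions 2, 4 and 5 of Ref. [8] are not needed.

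### 3.2 Main results

Put

$$\delta=a\sqrt{(\log q)/n},\qquad C_0=31M^2\sqrt s,$$

where $a$ is a sufficiently large constant depending only on $c_2$ and $M$. Below, $C_1$ depends only on $M$ and $s$.

**Theorem 1.** Assume Conditions 1–3, $K\lambda\to0$, and $C_0K\delta/\gamma\le\lambda_i\le\lambda$ for all $i$. With probability tending to one, $\hat\Omega$ is well defined and, for every choice of minimizers in (4),

$$\|\hat\Omega-\Omega\|_{\max}\le C_1\phi\lambda.\tag{6}$$

In particular, the error is $O(\lambda)$ when $\phi$ is bounded.

This is Theorem 1 of Ref. [8], whose norm is described there as the entrywise one. That paper asks only for a suitable penalty. Our lower bound on $\lambda_i$ has the order required by the result it quotes [7, Theorem 2]. The proof also shows that $\phi$ may be replaced by $\sqrt K$ in (6), so bounded degrees suffice for $O(\lambda)$.

**Theorem 2.** Assume the conditions of Theorem 1, and let $\omega_0$ be the smallest absolute value of a nonzero entry of $\Omega$. With probability tending to one, $\operatorname{supp}(\hat\Omega_\tau)=\operatorname{supp}(\Omega)$ for every $\tau$ with $C_1\phi\lambda<\tau\le\omega_0-C_1\phi\lambda$.

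The same proof gives a bound that is uniform over the class in Condition 2, if the penalties are smaller than the target rate by a factor $\sqrt K$.

**Theorem 3.** Assume Conditions 1 and 2, and take $\rho_i=\hat\Sigma_{-S,i}$. Suppose that $\lambda\to0$ and $C_0\sqrt K\delta\le\lambda_i\le\lambda/\sqrt K$ for all $i$. With probability tending to one, $\hat\Omega$ is well defined and $\|\hat\Omega-\Omega\|_{\max}\le C_1\lambda$.

Taking $\lambda=C_0K\delta$ gives the best rate available in Theorem 1, with neither $\phi$ nor Condition 3. The choice $\rho_i=\hat\Sigma_{-S,i}$ agrees with that of Ref. [8] when the error entries are independent, with mean zero in the additive case and mean one in the multiplicative case.

## 4 An example

Fix $K\ge2$ and $p=K+1$, and use blocks of size one. Let

$$\Omega=I+vv^{\mathrm T},\qquad v=(1,K^{-1/2},\dots,K^{-1/2})^{\mathrm T}.$$

Let the errors be additive standard Gaussians, independent of each other and of $X$, and take $\rho_i=\hat\Sigma_{-i,i}$.

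Condition 1 holds with constants free of $K$, by Bernstein's inequality. Condition 2 holds with $M=3$. All regression coefficients are nonzero, so Condition 3 holds for $\Gamma=\Sigma$ with $\gamma=1$ and, by (A7) below, $\phi=3\sqrt K$. The remaining conditions of Ref. [8] also hold, because all variables are Gaussian and $\Sigma_n\to\Sigma\succeq I/3$ in probability.

**Proposition 1.** In this model, let all penalties equal $\lambda$, where $\lambda\to0$ is any positive sequence. Then

$$\liminf_{n\to\infty}\Pr\Big(|\hat\Omega_{12}-\omega_{12}|\ge\tfrac12\sqrt K\,\lambda\Big)\ge\tfrac12.$$

Since $K$ is arbitrary, the factor $\phi$ in (6) cannot be replaced by a constant, however the common penalty is tuned.

## 5 Conclusions

The entrywise bound for COCOISEE is a deterministic consequence of the entrywise accuracy of the surrogates. Under Conditions 1–3 and the stated range of penalties, the error is at most $C_1\phi\lambda$, and the example shows that this order is attained. The argument is the same for additive and multiplicative errors. We have not addressed penalties or thresholds chosen by cross-validation.

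## Appendix

Throughout, $C$ denotes constants depending only on $M$ and $s$.

Bernstein's inequality for products of Gaussian variables [12, Sections 2.7–2.8] gives

$$\Pr(|(\Sigma_n-\Sigma)_{jk}|\ge\varepsilon)\le2e^{-cn\varepsilon^2},\qquad0<\varepsilon\le1,$$

with $c>0$ depending only on $M$. In each theorem $K\delta\to0$. Apply this inequality and the first part of Condition 1 at $\varepsilon=\delta/2$, and the second part at $\varepsilon=K\delta/2$. For large $a$, a union bound shows that with probability $1-O(1/q)$,

$$\|\hat\Sigma-\Sigma\|_{\max}\le\delta,\qquad\|\Sigma_n-\Sigma\|_{\max}\le\delta,\qquad\max_i\|\rho_i-\Sigma_{-S,i}\|_\infty\le K\delta.\tag{A1}$$

We work on this event and, when Condition 3 is assumed, on the event in that condition. The proofs of the theorems are deterministic from here on.

Each $\theta_i$ is a column of $-\Omega_{-S,S}\Omega_{S,S}^{-1}$. It therefore has at most $sK$ nonzero entries and $l_2$ norm at most $M^2$, so

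$$\|\theta_i\|_1\le T:=M^2\sqrt{sK}.$$

Put $h_i=\hat\theta_i-\theta_i$ and $\nu_i=\|\rho_i-\Sigma_{-S,i}\|_\infty+14T\delta$.

**Lemma A.1.** If $\lambda_i\ge2\nu_i$, then (4) has a minimizer, and every minimizer satisfies the following.

(a) $\|\hat\theta_i\|_1\le3T$.

(b) $h_i^{\mathrm T}\Sigma_{-S,-S}h_i\le4MsK\lambda_i^2$ and $\|h_i\|_2\le2M\sqrt{sK}\,\lambda_i$.

(c) If also Condition 3 holds and $\gamma\lambda_i>2\nu_i$, then $\|h_i\|_\infty\le2\phi\lambda_i$.

**Proof.** Drop the subscript $i$, write $Q=Q_S$, and restrict all matrices to the indices in $-S$.

(a) Let $u=\rho-Q\theta$. By (3) and the definition of $\theta$, we have $\|u\|_\infty\le\nu-12T\delta\le\lambda/2$. Up to a constant, the objective at $\theta+h$ is

$$\tfrac12h^{\mathrm T}Qh-u^{\mathrm T}h+\lambda\|\theta+h\|_1.$$

Since $Q\succeq0$, this is coercive, so a minimizer exists. Comparison with $h=0$ gives

$$\lambda\|\hat\theta\|_1\le\lambda\|\theta\|_1+\tfrac\lambda2\big(\|\hat\theta\|_1+\|\theta\|_1\big).$$

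This proves (a), and hence $\|h\|_1\le4T$.

For the other two parts, use the optimality condition $Qh=u-\lambda z$, where $\|z\|_\infty\le1$ and $z_j\hat\theta_j=|\hat\theta_j|$ for all $j$. For either $\Gamma=\Sigma$ or $\Gamma=\Sigma_n$, put $r=\Gamma h$. Since $\|\Gamma-Q\|_{\max}\le3\delta$,

$$\|r+\lambda z\|_\infty=\|u+(\Gamma-Q)h\|_\infty\le\nu.$$

On $J$ we have $h_j=\hat\theta_j$, and therefore

$$\|r\|_\infty\le\lambda+\nu\le2\lambda,\qquad h_J^{\mathrm T}r_J\le(\nu-\lambda)\|h_J\|_1\le0.\tag{A2}$$

(b) Take $\Gamma=\Sigma$. By (A2),

$$M^{-1}\|h\|_2^2\le h^{\mathrm T}\Sigma h\le h_\kappa^{\mathrm T}r_\kappa\le2\lambda\sqrt{sK}\,\|h\|_2,$$

which gives both bounds.

(c) Take $\Gamma$ as in Condition 3, and let $W=\Gamma_{J,\kappa}\Gamma_{\kappa,\kappa}^{-1}$. Eliminating $h_\kappa$ from $\Gamma h=r$ gives

$$(\Gamma_{J,J}-W\Gamma_{\kappa,J})h_J=r_J-Wr_\kappa.$$

The matrix on the left is a Schur complement of a positive semidefinite matrix, so it is positive semidefinite. Multiplying by $h_J^{\mathrm T}$ and using (A2), we obtain

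$$0\le\big[(\nu-\lambda)+(1-\gamma)(\lambda+\nu)\big]\|h_J\|_1\le(2\nu-\gamma\lambda)\|h_J\|_1.$$

Thus $h_J=0$. Then $h_\kappa=\Gamma_{\kappa,\kappa}^{-1}r_\kappa$, and (c) follows from (A2). ∎

**Proof of Theorem 1.** By (A1), $\nu_i\le15M^2\sqrt s\,K\delta<\gamma\lambda_i/2$, so all three parts of Lemma A.1 apply.

**Step 1: The error in $\hat G$.** Let $H=\hat\Theta-\Theta$, so that $\hat B=B-H$. Since $\Sigma B=D^{-1}$,

$$\hat G-G=\hat B^{\mathrm T}(\hat\Sigma-\Sigma)\hat B-D^{-1}H-H^{\mathrm T}D^{-1}+H^{\mathrm T}\Sigma H.\tag{A3}$$

We bound the entries of each term.

- By part (a), the columns of $\hat B$ have $l_1$ norm at most $4T$. The first term is at most $16T^2\delta$.
- Each row of $D^{-1}$ has at most $s$ nonzero entries, each at most $M$ in absolute value. Each middle term is at most $sM\|H\|_{\max}$.
- The last term is positive semidefinite, so its largest absolute entry is on the diagonal, where part (b) applies.

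Hence

$$\eta:=\|\hat G-G\|_{\max}\le C\Big(K\delta+\|H\|_{\max}+K\max_i\lambda_i^2\Big).\tag{A4}$$

Now $K\delta\le\lambda$, and $K\lambda^2\le\lambda$ for large $n$. Bounding $\|H\|_{\max}$ by part (c) and by part (b), respectively, gives

$$\eta\le C\phi\lambda,\qquad\eta\le C\sqrt K\lambda\to0.\tag{A5}$$

**Step 2: From $\hat G$ to $\hat\Omega$.** Fix blocks $S$ and $S'$. Write $P=G_{S,S}$, $R=G_{S,S'}$ and $P'=G_{S',S'}$, with hats for the blocks of $\hat G$. By (1), $P,P'\succeq M^{-1}I$ and $\|R\|\le M^3$. Each of these blocks is estimated with spectral error at most $s\eta$.

Once $s\eta\le1/(2M)$, the matrix $\hat P$ is invertible, with

$$\|\hat P^{-1}\|\le2M,\qquad\|\hat P^{-1}-P^{-1}\|=\|\hat P^{-1}(P-\hat P)P^{-1}\|\le2M^2s\eta.$$

The same holds for $\hat P'$. Replacing the three factors in (2) one at a time by those in (5) yields

$$\|\hat\Omega_{S,S'}-\Omega_{S,S'}\|\le(4M^2+4M^6+2M^6)s\eta\le C\eta.\tag{A6}$$

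Together with (A5), this proves (6). ∎

**Proof of Theorem 2.** Suppose (6) holds. If $\omega_{jk}=0$, then $|\hat\Omega_{jk}|\le C_1\phi\lambda<\tau$. Otherwise $|\hat\Omega_{jk}|\ge\omega_0-C_1\phi\lambda\ge\tau$. ∎

**Proof of Theorem 3.** Here $\nu_i\le15T\delta\le\lambda_i/2$, so parts (a) and (b) of Lemma A.1 apply. These are all that (A4) uses. We have $K\delta\le\lambda$ and $K\lambda_i^2\le\lambda^2$, and part (b) gives $\|H\|_{\max}\le2M\sqrt s\,\lambda$. Thus $\eta\le C\lambda\to0$, and (A6) completes the proof. ∎

**Proof of Proposition 1.** We have $\Sigma=I-vv^{\mathrm T}/3$ and $\omega_{ii}=1+v_i^2$, so

$$\Sigma_{-i,-i}^{-1}=I+v_{-i}v_{-i}^{\mathrm T}/\omega_{ii},\qquad\theta_i=-v_iv_{-i}/\omega_{ii}.\tag{A7}$$

For $(\hat\Sigma,\lambda)$ near $(\Sigma,0)$, the matrix $\hat\Sigma$ is positive definite and the projection leaves it unchanged. The vector $\hat\Sigma_{-i,-i}^{-1}(\hat\Sigma_{-i,i}+\lambda\mathbf 1)$ has negative coordinates, because $\theta_i$ does. It therefore satisfies the optimality condition of (4) and is the unique minimizer.

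It follows that $\hat\Omega_{12}=F(\hat\Sigma,\lambda)$ for a function $F$ that is smooth near $(\Sigma,0)$. Applying (2) to $\hat\Sigma$ shows that $F(\hat\Sigma,0)=(\hat\Sigma^{-1})_{12}$.

At $\hat\Sigma=\Sigma$ we have $h_i=\lambda\Sigma_{-i,-i}^{-1}\mathbf 1$. Since $H$ has zero diagonal, (A3) shows that the diagonal of $\hat G-G$ is $O(\lambda^2)$. Indexing coordinates by their nodes, (A3), (5) and (A7) give

$$\partial_\lambda F(\Sigma,0)=-\omega_{11}\big(\Sigma_{-1,-1}^{-1}\mathbf 1\big)_2-\omega_{22}\big(\Sigma_{-2,-2}^{-1}\mathbf 1\big)_1\le-\sum_{j\ne2}v_j\le-\sqrt K.$$

By continuity, $\partial_\lambda F\le-\sqrt K/2$ near $(\Sigma,0)$. Since $\hat\Sigma\to\Sigma$ in probability, with probability tending to one,

$$\hat\Omega_{12}\le(\hat\Sigma^{-1})_{12}-\tfrac12\sqrt K\,\lambda.$$

By the delta method, $\sqrt n\,\big((\hat\Sigma^{-1})_{12}-\omega_{12}\big)$ has a centered normal limit. Its variance is that of $(\Omega y)_1(\Omega y)_2$ with $y\sim N(0,\Sigma+I)$, which is positive. Hence $(\hat\Sigma^{-1})_{12}\le\omega_{12}$ with probability tending to $1/2$, and the claim follows. ∎
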